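\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\lasso}{\tilde{\mathbf q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A Single-Supermartingale Proof of the Lasso Bound]{A Single-Supermartingale Proof of the Lasso Bound for Stochastic Systems against $\omega$-Regular Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the probabilistic guarantee of Anand, Lavaei, and Zamani for networks of stochastic systems against specifications given by deterministic Streett automata. Their policy switches among control barrier certificates, each of which guards all exits from the current state of the automaton. Their main theorem bounds the probability of violation under this policy by a sum of weights over the lassos of the automaton. We prove the bound by joining the certificates into one supermartingale and applying Ville's inequality once. The argument needs no Markov property at switching times, no union bound, and no martingale convergence theorem. It also replaces the sum by its largest term. The original statement needs one correction: self-loops on the initial letter, and at states that should be visited finitely often, must be admitted in lassos. We prove the corrected statement for every automaton, recover the original one when these self-loops are absent, and give counterexamples when they are present.
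\end{abstract}

\maketitle

\section{Introduction}

Temporal requirements on stochastic systems with continuous states are hard to enforce in high dimension, where gridding the state set is out of reach. Barrier certificates avoid the grid. They bound the probability of reaching an unsafe region by means of a function whose expected value does not increase along trajectories~\cite{PJP07}. Richer requirements can be handled by cutting an automaton into triples of consecutive states and treating each triple as a safety task~\cite{WTL16,JSZ18,JSZ19}.

Anand, Lavaei, and Zamani~\cite{ALZ21} developed this approach for networks of systems and $\omega$-regular specifications. They build certificates for the network from certificates for its subsystems, and switch among the associated controllers as the automaton moves. Their main guarantee \cite[Theorem~6.1]{ALZ21}, which we call the \emph{lasso bound}, estimates the probability of violation by a sum of products, with one product for each lasso of the automaton.

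In this paper, we give a short proof of the lasso bound. Each certificate has a ratio $\rho\le1$, which bounds the probability that its safety task is violated. We follow the certificate currently in use and divide it by the ratios of all tasks violated so far. The result is a non-negative supermartingale. If the trajectory violates the specification, the accumulated product of ratios falls to the weight of some lasso or below, so the supermartingale becomes large. Ville's inequality then bounds the probability of violation by the \emph{largest} weight, and hence by the sum.

Two points about the statement should be made at the outset. As prescribed in \cite[Section~6.1]{ALZ21}, tasks that begin with the same edge share one certificate, whose unsafe set covers all exits from the state just entered. The bound fails without this rule (Example~\ref{ex:merge}). Moreover, \cite{ALZ21} discards all self-loops when forming lassos, and this makes the printed theorem false for some automata (Example~\ref{ex:loops}). We admit self-loops in the two places where they matter. With this correction, Theorem~\ref{thm:main} holds for every automaton. When the two kinds of self-loops are absent, it implies the printed theorem (Corollary~\ref{cor:original}).

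{\bf Related Literature.} The proof in~\cite{ALZ21} follows the finite-horizon arguments of \cite[Theorem~2]{JSZ18} and \cite[Theorem~5.2]{JSZ19}, and is the only proof of the lasso bound known to us. It applies a maximal inequality to every task, multiplies the resulting bounds along a lasso with its cycle repeated forever, and adds over lassos. Two of these steps need arguments that are not written out there. The multiplication requires conditioning at random switching times. The addition requires a reduction to lassos, since a rejected run need not repeat one cycle. Our proof differs in three ways. First, it bounds no probability for an individual task or lasso, so no probabilities are multiplied or added. Second, the same supermartingale handles finite paths and cycles. Third, lassos enter only through a deterministic observation about a single run.

More general proof rules for $\omega$-regular properties use supermartingales on the product of the system and the automaton~\cite{AGR24,AGR25,HMSZ25,AGIR26}. They start from different certificates and use heavier tools, such as the Robbins--Siegmund theorem in~\cite{AGR24} and Orey's theorem in~\cite{AGIR26}. For non-stochastic systems, certificates of state triples are combined into one function in~\cite{MTZ23a,MTZ23b}. Our two devices are also borrowed. Charging one factor per switch is standard for multiple Lyapunov functions~\cite{HM99,CL07}, and bounding the probability of an event by a non-negative martingale that grows on it is Ville's method~\cite{Vil39,SSVV11}. Our contribution is their application to the lasso bound, together with the sharper conclusion and the correction.

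\section{Discrete-Time Stochastic Control Systems}

\subsection{Preliminaries}

The only martingale result we need is the following classical inequality~\cite{Vil39}. Its proof is recalled in the Appendix.

\begin{lemma}[Ville's inequality]\label{lem:ville}
If $(Z_k)_{k\ge0}$ is a non-negative supermartingale and $\lambda>0$, then
$\PP\{Z_k\ge\lambda\text{ for some }k\}\le \E[Z_0]/\lambda$.
\end{lemma}

\subsection{Notations}

We write $\N=\{0,1,\dots\}$, $[x_1;\dots;x_N]$ for a stacked column vector, $\mathsf{diag}$ for a block-diagonal matrix, and $I$ for an identity matrix. Empty products equal $1$. Empty sums and maxima equal $0$. Numbered references to~\cite{ALZ21} are to its arXiv version.

\subsection{Discrete-Time Stochastic Control Systems}

\begin{definition}
A \emph{discrete-time stochastic control system} (dt-SCS) $\mathfrak S=(X,U,\varsigma,f)$ has Borel state and input sets $X$ and $U$, an i.i.d.\ noise sequence $\varsigma$, and a measurable map $f$ with values in $X$. It evolves by
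\[
x(k+1)=f(x(k),\nu(k),\varsigma(k)),\qquad x(0)=a\in X .
\]
A \emph{subsystem} $\mathfrak S_i=(X_i,U_i,W_i,\varsigma_i,f_i,Y_i,h_i)$ also has an internal input $w_i\in W_i$ and a measurable output $y_i=h_i(x_i)\in Y_i$. Its next state is $f_i(x_i,\nu_i,w_i,\varsigma_i)$.
\end{definition}

Let $\mathcal F_k$ be the sigma-algebra generated by $\varsigma(0),\dots,\varsigma(k-1)$, so that $\varsigma(k)$ is independent of $\mathcal F_k$. Controllers used in closed loop are assumed measurable.

\section{Control (Sub-)Barrier Certificates}

The next two notions are those of \cite[Definitions~3.1 and~3.2]{ALZ21}.

\begin{definition}
A measurable $\B_i:X_i\to\R_{\ge0}$ is a \emph{control sub-barrier certificate} (CSBC) for $\mathfrak S_i$ and sets $X_{0_i},X_{u_i}$, with constant $\eta_i\ge0$, controller $\nu_i:X_i\to U_i$, and symmetric block matrix $\underline X_i$, if $\B_i\le\eta_i$ on $X_{0_i}$, $\B_i\ge1$ on $X_{u_i}$, and, for all $x_i\in X_i$ and $w_i\in W_i$,
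\begin{equation}\label{eq:csbc}
\E\big[\B_i(f_i(x_i,\nu_i(x_i),w_i,\varsigma_i(0)))\big]-\B_i(x_i)\le
\begin{bmatrix}w_i\\h_i(x_i)\end{bmatrix}^{T}
\begin{bmatrix}\underline X_i^{11}&\underline X_i^{12}\\ \underline X_i^{21}&\underline X_i^{22}\end{bmatrix}
\begin{bmatrix}w_i\\h_i(x_i)\end{bmatrix}.
\end{equation}
\end{definition}

\begin{definition}
A measurable $\B:X\to\R_{\ge0}$ is a \emph{control barrier certificate} (CBC) for $\mathfrak S$ and sets $X_0,X_u$, with constants $0\le\eta<\beta$ and controller $\nu:X\to U$, if
\begin{gather}
\B\le\eta\ \text{ on }X_0,\qquad \B\ge\beta\ \text{ on }X_u,\label{eq:levels}\\
\E\big[\B(f(x,\nu(x),\varsigma(0)))\big]\le\B(x)\quad\text{for all }x\in X.\label{eq:drift}
\end{gather}
\end{definition}

\begin{remark}
Lemma~\ref{lem:ville} with $Z_k=\B(x(k))$ shows that, under $\nu$, the set $X_u$ is reached from $X_0$ with probability at most $\eta/\beta$. This is \cite[Theorem~3.4]{ALZ21}. Our proof does not use it.
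\end{remark}

\section{Compositional Construction of CBC for Interconnected Systems}

Let $M$ be a matrix with $M\prod_iY_i\subseteq\prod_iW_i$. The \emph{interconnection} of $\mathfrak S_1,\dots,\mathfrak S_N$ is the dt-SCS on $\prod_iX_i$ obtained by setting $[w_1;\dots;w_N]=M[y_1;\dots;y_N]$. Its certificates can be built by the following result, which is \cite[Theorem~4.3]{ALZ21}.

\begin{theorem}\label{thm:comp}
Let $\B_i$ be a CSBC for $\mathfrak S_i$, $i=1,\dots,N$. Let $\underline X^{comp}$ be the $2\times2$ block matrix whose $(j,l)$ block is $\mathsf{diag}(\underline X_1^{jl},\dots,\underline X_N^{jl})$. If
\begin{equation}\label{eq:lmi}
\sum_{i=1}^N\eta_i<N\qquad\text{and}\qquad
\begin{bmatrix}M\\I\end{bmatrix}^T\underline X^{comp}\begin{bmatrix}M\\I\end{bmatrix}\preceq0,
\end{equation}
then $\B(x)=\sum_i\B_i(x_i)$ is a CBC for the interconnection and the sets $\prod_iX_{0_i}$, $\prod_iX_{u_i}$, with $\eta=\sum_i\eta_i$ and $\beta=N$.
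\end{theorem}

For completeness, the Appendix contains the proof. It is the usual summation argument of dissipativity theory~\cite{AMP16,ALZ21}, and we claim no novelty for it. From now on, $\mathfrak S$ is any dt-SCS, and its certificates may be obtained in any way.

\section{Class of Specifications}

\begin{definition}
A \emph{deterministic Streett automaton} (DSA) $\mathcal A=(Q,q_0,\mathcal{AP},\delta,\mathrm{Acc})$ has a finite state set $Q$, an initial state $q_0$, a finite alphabet $\mathcal{AP}$, a transition map $\delta:Q\times\mathcal{AP}\to Q$, and a finite set $\mathrm{Acc}$ of pairs $\langle E_i,F_i\rangle$ of subsets of $Q$. A run is \emph{rejected} if, for some $i$, it visits $E_i$ infinitely often and $F_i$ finitely often. Otherwise it is \emph{accepted}.
\end{definition}

Put $E=\bigcup_iE_i$. We use only the fact that a rejected run visits some state of $E$ infinitely often.

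\subsection{Satisfaction of Specifications}

Given a measurable labeling $L:X\to\mathcal{AP}$, a trajectory $\mathbf x=(x(k))_{k\in\N}$ generates the run
\[
q(0)=q_0,\qquad q(k+1)=\delta\big(q(k),L(x(k))\big).
\]
We write $L(\mathbf x)\models\mathcal A$ if this run is accepted. The trajectory from $a$ under a policy $\varpi$ is denoted by $\mathbf x^{a\varpi}$.

\begin{problem}
For the switching policy $\varpi$ of~\cite{ALZ21}, bound $\PP\{L(\mathbf x^{a\varpi})\models\mathcal A\}$ from below using only $\mathcal A$, the label $p=L(a)$, and the constants of the certificates.
\end{problem}

\subsection{Specification Decomposition}

An \emph{edge} is a pair $(q,q')$ such that $q'=\delta(q,\sigma)$ for some letter $\sigma$. It is a \emph{self-loop} if $q=q'$.

\begin{definition}\label{def:lasso}
For $p\in\mathcal{AP}$, the finite set $\mathcal R^p$ of \emph{lassos} consists of the walks along edges
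\[
\lasso=(q_0,q_1,\dots,q_m,\dots,q_n),\qquad 1\le m<n,\quad q_1=\delta(q_0,p),\quad q_m=q_n\in E,
\]
in which $q_1,\dots,q_m$ are distinct and $q_m,\dots,q_{n-1}$ are distinct. The \emph{stem} is $(q_0,\dots,q_m)$ and the \emph{cycle} is $(q_m,\dots,q_n)$. The set $\mathcal P(\lasso)$ of \emph{safety tasks} consists of the triples $(q_i,q_{i+1},q_{i+2})$ with $0\le i\le n-2$. Those with $i\ge m$ form the subset $\mathcal P_l(\lasso)$.
\end{definition}

\begin{remark}\label{rem:lassos}
A self-loop can occur in such a lasso only as its first edge or as its whole cycle. These two possibilities are our correction. The definition in \cite[Section~5.2]{ALZ21} requires consecutive states to differ and allows other repetitions. It therefore includes every lasso of Definition~\ref{def:lasso} that has no self-loop.
\end{remark}

\section{Control Policy and Probability Computation}

\subsection{Control Policy}

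We use the construction of \cite[Section~6.1]{ALZ21}, which comes from~\cite{JSZ19}. All tasks that begin with an edge $e=(q,q')$ are merged into one, with initial and unsafe sets
\[
X_0^e=\{x\in X\mid\delta(q,L(x))=q'\},\qquad X_u^e=\{x\in X\mid\delta(q',L(x))\ne q'\}.
\]

\begin{assumption}\label{ass}
Some set of edges, possibly empty and containing no self-loop, is \emph{certified}. Each certified edge $e$ has a CBC $\B_e$ for $X_0^e,X_u^e$, with constants $\eta_e<\beta_e$ and controller $\nu_e$.
\end{assumption}

For every other edge, put $\B_e\equiv1$ and $\eta_e=\beta_e=1$, and let $\nu_e$ be any controller. Then \eqref{eq:levels} and \eqref{eq:drift} hold for all edges. The \emph{ratio} $\rho_e=\eta_e/\beta_e\in[0,1]$ is less than $1$ exactly when $e$ is certified.

Call $k\ge1$ a \emph{switching time} if $q(k+1)\ne q(k)$. The \emph{active edge} is
\[
e(k)=\begin{cases}(q(k),q(k+1))&\text{if $k=0$ or $k$ is a switching time},\\ e(k-1)&\text{otherwise}.\end{cases}
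\]
It ends at $q(k+1)$ and is determined by $x(0),\dots,x(k)$. The \emph{switching policy} $\varpi$ applies
\begin{equation}\label{eq:policy}
\nu(k)=\nu_{e(k)}(x(k)).
\end{equation}
The active edge plays the role of the state of the switching automaton in~\cite{ALZ21}. A certificate stays in use during self-loops, in accordance with \cite[Remark~5.7]{ALZ21}.

\subsection{Probability Computation}

A task $\vartheta=(q,q',q'')$ with $q''\ne q'$ has the ratio of its certificate, $\rho_\vartheta=\rho_{(q,q')}$. For a task with $q''=q'$, which arises only from our correction, put $\rho_\vartheta=1$. The \emph{weight} of a lasso is the product that appears in \cite[Theorem~6.1]{ALZ21}:
\[
\kappa(\lasso)=\prod_{\vartheta\in\mathcal P(\lasso)}
\begin{cases}
\rho_\vartheta&\text{if }\vartheta\notin\mathcal P_l(\lasso),\\
0&\text{if }\vartheta\in\mathcal P_l(\lasso)\text{ and }\rho_\vartheta<1,\\
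1&\text{if }\vartheta\in\mathcal P_l(\lasso)\text{ and }\rho_\vartheta=1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $\mathfrak S$ be a dt-SCS and $\mathcal A$ any DSA, with certificates as in Assumption~\ref{ass}. Under the policy \eqref{eq:policy}, for every $p\in\mathcal{AP}$ and $a\in L^{-1}(p)$,
\begin{equation}\label{eq:main}
\PP\{L(\mathbf x^{a\varpi})\models\mathcal A\}\ \ge\ 1-\max_{\lasso\in\mathcal R^p}\kappa(\lasso)\ \ge\ 1-\sum_{\lasso\in\mathcal R^p}\kappa(\lasso).
\end{equation}
\end{theorem}

The proof is in the Appendix. By Remark~\ref{rem:lassos}, and because weights are non-negative, the original statement follows at once.

\begin{corollary}\label{cor:original}
Suppose in addition that $\delta(q_0,p)\ne q_0$ and that no state of $E$ has a self-loop. Then \eqref{eq:main} holds with $\mathcal R^p$ as defined in~\cite{ALZ21}. In particular, \cite[Theorem~6.1]{ALZ21} holds as printed.
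\end{corollary}

Example~\ref{ex:loops} shows that neither additional hypothesis can be dropped from the corollary.

\begin{remark}\label{rem:dead}
One might merge only those exits that can still lead to a violation. Call a state \emph{dead} if no cycle through a state of $E$, self-loops included, is reachable from it. Theorem~\ref{thm:main} remains true if the points $x$ for which $\delta(q',L(x))$ is dead are removed from $X_u^{(q,q')}$. The small change needed in the proof is given after it.
\end{remark}

\section{Case Study}

We give three examples that can be checked by hand. In each, $X=\mathcal{AP}$ is finite, $L$ is the identity, $a=0$, and $\mathrm{Acc}=\{\langle\{c\},\varnothing\rangle\}$. Transitions of the automaton that are not listed are self-loops.

\begin{example}[The maximum can be exact when the sum is vacuous]\label{ex:sharp}
Let $X=\{0,\dots,r+1\}$ and $0<\rho<1$. From $0$, the system moves to each of $1,\dots,r$ with probability $\rho/r$, and to $r+1$ with probability $1-\rho$. All other points are absorbing. The automaton moves from $q_0$ to $s$ on the letter $0$, and from $s$ to $s_j$ on the letter $j\in\{1,\dots,r\}$. On every letter, it moves from $s_j$ to $c$, from $c$ to $c'$, and from $c'$ to $c$.

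Certify only the edge $(q_0,s)$, by $\B(0)=\rho$, $\B(1)=\dots=\B(r)=1$, and $\B(r+1)=0$. There are $r$ lassos $(q_0,s,s_j,c,c',c)$, each of weight $\rho$. The probability of acceptance is exactly $1-\rho$, which is the first bound in~\eqref{eq:main}. The second bound is $1-r\rho$, which says nothing once $r\ge1/\rho$.
\end{example}

\begin{example}[Self-loops must be counted]\label{ex:loops}
Let $X=\{0\}$ and $\delta(q_0,0)=\delta(c,0)=c$. The only run is rejected. There is no lasso without self-loops, so the printed bound of~\cite{ALZ21} asserts acceptance with probability $1$.

Next, let $X=\{0,1\}$ and $f\equiv1$. Let $\delta(q_0,0)=q_0$ and $\delta(q_0,1)=c$, and let $c$ and $c'$ lead to each other on every letter. Now $c$ has no self-loop, and the run is again rejected. No lasso without self-loops starts with the letter $0$, so the printed bound is again $1$.
\end{example}

\begin{example}[Tasks must be merged]\label{ex:merge}
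Let $X=\{0,1,2\}$ and $U=\{0,1\}$. Input $1$ sends every point to $0$. Input $0$ fixes $1$ and $2$, and sends $0$ to $1$ or $2$ by a fair coin toss. The automaton moves from $q_0$ to $s$ on $0$, from $s$ to $q_0$ on $1$, from $s$ to $c$ on $2$, and from $c$ to $q_0$ on every letter. Apply input $0$ while $(q_0,s)$ is active, and input $1$ otherwise.

Under input $0$, the function with $\B(0)=\frac12$, $\B(1)=0$, $\B(2)=1$ is a CBC for $X_0=\{0\}$ and $X_u=\{2\}$. Thus it certifies the single task $(q_0,s,c)$, but does not guard the exit from $s$ to $q_0$. The cycle of every lasso ends with this task, so all weights would vanish if such certificates were allowed. Yet the closed loop tosses the coin infinitely often, and so visits $c$ infinitely often almost surely.
\end{example}

\section{Discussion and Conclusion}

\subsection{Discussion}

The merging rule is introduced in~\cite{ALZ21} to make the controller unambiguous. It also explains why no sum is needed: a certificate that guards all exits is charged once, whichever exit is taken. Like the original bound, ours ignores the sets $F_i$, and is conservative when acceptance depends on visiting them. We have not addressed the numerical search for certificates.

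\subsection{Conclusion}

We derived the lasso bound for the switching policy of~\cite{ALZ21}, corrected for self-loops, from one supermartingale and one use of Ville's inequality. With the same certificates and the same policy, the sum over lassos can be replaced by a maximum.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:ville}]
Let $\tau$ be the first $k$ with $Z_k\ge\lambda$. The stopped process is a non-negative supermartingale, so $\lambda\,\PP\{\tau\le n\}\le\E[Z_{\min(\tau,n)}]\le\E[Z_0]$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Adding the bounds on the $\B_i$ gives \eqref{eq:levels}. Fix $x$, apply the inputs $\nu_i(x_i)$, and put $y=[h_1(x_1);\dots;h_N(x_N)]$. Adding \eqref{eq:csbc} over $i$ bounds the expected increment of $\B$ by $[My;y]^T\underline X^{comp}[My;y]$, which is non-positive by \eqref{eq:lmi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
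Let $\kappa^*$ be the maximum in \eqref{eq:main}. It is at most the sum, so we need only bound the probability of rejection by $\kappa^*$. We may assume that all $\eta_e>0$. Indeed, raising a zero $\eta_e$ slightly preserves the hypotheses, the certified edges, and the policy, and changes $\kappa^*$ continuously. After dividing $\B_e$ by $\eta_e$, we have
\[
\B_e\le1\ \text{ on }X_0^e,\qquad \B_e\ge1/\rho_e\ \text{ on }X_u^e .
\]

\emph{Step 1: the supermartingale.} Let $\pi_k$ be the product of $\rho_{e(j-1)}$ over the switching times $j\le k$. This sequence is non-increasing, starts at $\pi_0=1$, and has a limit $\pi_\infty$. Define
\[
Z_0=1,\qquad Z_{k+1}=\frac{\B_{e(k)}(x(k+1))}{\pi_k}.
\]
At a switching time $k$, we have $x(k)\in X_0^{e(k)}\cap X_u^{e(k-1)}$ and $\pi_k=\rho_{e(k-1)}\pi_{k-1}$. Hence
\begin{equation}\label{eq:key}
\frac{\B_{e(k)}(x(k))}{\pi_k}\ \le\ \frac1{\pi_k}\ \le\ Z_k .
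\end{equation}
This also holds at $k=0$, since $a\in X_0^{e(0)}$. At all other times, the two outer terms of \eqref{eq:key} are equal. As $x(k)$, $e(k)$, and $\pi_k$ are $\mathcal F_k$-measurable, \eqref{eq:drift} and \eqref{eq:policy} give
\[
\E[Z_{k+1}\mid\mathcal F_k]\le\frac{\B_{e(k)}(x(k))}{\pi_k}\le Z_k\qquad\text{for all }k\in\N .
\]
Thus $Z$ is a non-negative supermartingale.

\emph{Step 2: every rejected run has $\pi_\infty\le\kappa^*$.} We may suppose that $\pi_\infty>0$. Then each certified edge is traversed only finitely often. Let $q\in E$ be visited infinitely often. Form a lasso $\lasso\in\mathcal R^p$ as follows. Its stem is $e(0)$ followed by a shortest walk, possibly empty, from $q(1)$ to $q$ along edges that the run traverses. Its cycle is a shortest non-empty closed walk at $q$ along edges that the run traverses infinitely often.

The cycle has no certified edge, so its tasks contribute $1$ to $\kappa(\lasso)$. The remaining tasks begin with distinct edges of the stem. Let $e$ be one of these edges whose task contributes a factor $\rho_e<1$. Then $e$ is traversed and is not a self-loop, so it is active at some time. A later switching time exists. Otherwise the run would stay at the endpoint of $e$ forever, this endpoint would be $q$, the cycle would be $(q,q)$, and the task would contribute $1$. Therefore $\rho_e$ is also a factor of $\pi_\infty$. All factors of $\pi_\infty$ are at most $1$, so $\pi_\infty\le\kappa(\lasso)\le\kappa^*$.

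\emph{Step 3: conclusion.} Let $t>\kappa^*$. On a rejected run, Step~2 gives a first $k$ with $\pi_k<t$. This $k$ is $0$ or a switching time, so $Z_k>1/t$ by \eqref{eq:key}. By Lemma~\ref{lem:ville}, rejection has probability at most $t$. Let $t\downarrow\kappa^*$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:dead}]
Redefine $Z_{k+1}=0$ on the event that $q(k+1)$ is dead. This event belongs to $\mathcal F_k$, and on it the supermartingale inequality is trivial. Successors of dead states are dead, so off this event no dead state has been visited and Step~1 is unchanged. A rejected run never visits a dead state, so Steps~2 and~3 are unchanged as well.
\end{proof}

\end{document}
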